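# A Short Convergence Proof for Newton and Broyden Methods on Systems of PC¹ Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kojima and Shindo proved that their extensions of the Newton and Broyden methods to PC¹ equations converge locally, the first quadratically and the second Q-superlinearly. They assume that every piece containing the solution has a nonsingular, locally Lipschitz Jacobian there and, for the Broyden method, that the initial matrices are sufficiently accurate. This note gives a short, self-contained proof of both theorems. For the Broyden method, one monotone quantity yields convergence and superlinearity together, however the iterates move between pieces.

## 1. Introduction

Broyden's method [1] solves a smooth system $f(x)=0$ in $R^n$ without recomputing Jacobians. From a point $x$ and a matrix $B$ it forms

$$
Bs=-f(x),\qquad x^+=x+s,\qquad B^+=B+\frac{\bigl(f(x^+)-f(x)-Bs\bigr)s^T}{\|s\|^2}. \tag{1.1}
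$$

Here $\|\cdot\|$ is the Euclidean norm for vectors and the induced operator norm for matrices. Suppose that $Df$ is nonsingular at a solution $z$ and Lipschitz near it, and that the initial point and matrix are close to $z$ and $Df(z)$. Broyden, Dennis and Moré [2] showed that the convergence is then *Q-superlinear*: either $z$ is reached, or the ratio of successive distances to $z$ tends to zero.

Complementarity problems lead to systems that are only piecewise smooth, and the iterates may cross between pieces forever. Kojima and Shindo [9] extended the method to such systems by keeping one matrix for each piece visited. Their main result, Theorem 3 of [9], says that local Q-superlinear convergence survives if the above assumptions hold for each piece containing $z$. Its proof uses four lemmas, an induction with three cases, and a second analysis of the matrices along subsequences. Later methods, such as those of Sun and Han [12] and Han and Sun [7], treat structured problems by different algorithms. We know of no other proof of the theorem itself.

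The natural benchmark is therefore the smooth case. The proofs known to us [2, 4, 5, 8, 10] have two stages; see also the survey [6]. The first bounds the accumulated deterioration of the matrices and obtains linear convergence. The second returns to the matrix recurrence to obtain superlinearity.

The purpose of this note is to prove the piecewise theorem with a single estimate of the matrices. Let $E$ be the error in a stored matrix, $y$ the current iterate, $v$ a unit vector and $K$ the Lipschitz constant. We show that

$$
\|E^Tv\|^2+2K^2\|y-z\|^2
$$

never increases during the local iteration. Its boundedness makes the method converge, and the summability of its decrements makes the convergence superlinear. It also decreases while $E$ sits unused, so returning to a piece needs no argument. Even for one piece this shortens the usual proofs. The induction hypothesis is a fixed bound, and there is no second matrix estimate, no Frobenius norm and no passage through the residuals. Apart from linear algebra, the only result quoted is the mean value inequality.

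The ingredients have precedents.

- The orthogonality in (1.1) underlies the classical proofs. Lemma 2 below is a nonlinear, tested form of the identity recorded by Ye, Lin and Zhang [13, Proposition 1].
- Testing the transposed error against a fixed vector follows Kelley and Sachs [8].
- Inequality (3.3) is the easy half of the Dennis–Moré characterization [3].
- Sums of a matrix error and an iterate error occur in the analysis of greedy quasi-Newton methods [11], where the matrix error contracts.
- The closest treatment of (1.1) is that of Lin, Ye and Zhang [10]. They also use squared errors, but in two stages, for smooth systems, and with an initial error that is small in the Frobenius norm.

Our contribution is the way these are combined into one invariant.

Section 2 recalls PC¹ mappings. Section 3 estimates a single step and deduces the Newton theorem. Section 4 proves the main theorem, and Section 5 gives an example in which the piece changes at every step.

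## 2. PC¹ Mappings

**Definition.** A continuous mapping $F:R^n\to R^n$ is *PC¹* if there is a locally finite cover $\{U_i:i\in\Lambda\}$ of $R^n$ by closed sets, called *pieces*, such that $F$ agrees on each $U_i$ with a $C^1$ mapping $f_i$ defined on an open set containing $U_i$.

In [9] the pieces are also required to be the closures of their interiors, and these interiors to be disjoint. We shall not need this.

Fix a solution $z$ of $F(x)=0$, and write

$$
I(z)=\{i:z\in U_i\},\qquad A_i=Df_i(z)\quad(i\in I(z)),\qquad B_\gamma(z)=\{x:\|x-z\|\le\gamma\}.
$$

The set $I(z)$ is finite; let $m$ be its size. For $i\in I(z)$ we have $f_i(z)=0$. Since the pieces are closed and locally finite, a small enough ball about $z$ meets only the pieces indexed by $I(z)$.

## 3. The Extended Newton Method

**Algorithm EN** ([9]).

*Step 0.* Take $x^0\in R^n$ and put $p=0$.

*Step 1.* Select any $i$ with $x^p\in U_i$, and solve $Df_i(x^p)s=-f_i(x^p)$.

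*Step 2.* Put $x^{p+1}=x^p+s$, increase $p$ by one, and return to Step 1.

Both theorems use the following hypothesis, which is implied by Condition 2 of [9].

**Condition 1.** There is a $K>0$ such that, for each $i\in I(z)$,

(a) $A_i$ is nonsingular,

(b) $\|Df_i(x)-A_i\|\le K\|x-z\|$ for all $x$ near $z$.

Assume Condition 1, and let $\mu=\min_{i\in I(z)}\|A_i^{-1}\|^{-1}$, so that $\|A_iw\|\ge\mu\|w\|$ for all $w$. Fix $\gamma>0$ so small that $B_\gamma(z)$ meets only pieces indexed by $I(z)$, that the corresponding $f_i$ are defined and satisfy (b) on $B_\gamma(z)$, and that

$$
K\gamma\le\mu/35. \tag{3.1}
$$

*In the lemmas and proofs we translate the origin so that $z=0$.* The mean value inequality, applied to $f_i-A_i$ on the ball of radius $\|x\|$, gives

$$
\|f_i(y)-f_i(x)-A_i(y-x)\|\le K\|x\|\,\|y-x\|\qquad\text{if }\|y\|\le\|x\|\le\gamma,\ i\in I(z). \tag{3.2}
$$

**Lemma 1.** *Let $i\in I(z)$, $\|x\|\le\gamma$ and $B=A_i+E$ with $\|E\|\le\mu/5$. Then $B$ is nonsingular, and $s=-B^{-1}f_i(x)$ and $x^+=x+s$ satisfy*

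$$
\mu\|x^+\|\le\|Es\|+K\|x\|^2, \tag{3.3}
$$

$$
\|x^+\|\le\tfrac12\|x\|,\qquad \|s\|\le\tfrac32\|x\|. \tag{3.4}
$$

**Proof:** $B$ is nonsingular because $\|Bw\|\ge\frac45\mu\|w\|$ for all $w$. From $Bs=-f_i(x)$ we get

$$
A_ix^+=-Es-\bigl(f_i(x)-A_ix\bigr),
$$

so (3.2) with $y=0$ gives (3.3). Since $\|s\|\le\|x\|+\|x^+\|$ and $K\|x\|\le\mu/5$, it follows that $5\|x^+\|\le(\|x\|+\|x^+\|)+\|x\|$. This gives (3.4). (Q.E.D.)

**Theorem 1** ([9, Theorem 1]). *Let $z$ be a zero of a PC¹ mapping $F$ satisfying Condition 1, and let $\mu,\gamma$ be as above. If $\|x^0-z\|\le\gamma$, then Algorithm EN is well defined, $x^p\to z$, and*

$$
\|x^{p+1}-z\|\le\frac{5K}{2\mu}\|x^p-z\|^2\qquad\text{for all }p.
$$

**Proof:** If $\|x^p\|\le\gamma$, the selected index lies in $I(z)$, and Lemma 1 applies to $B=Df_i(x^p)$ with $\|E\|\le K\|x^p\|$. By (3.4) the iterates stay in the ball and tend to $0$. By (3.3) and (3.4), $\mu\|x^{p+1}\|\le(\frac32+1)K\|x^p\|^2$. (Q.E.D.)

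## 4. The Extended Broyden Method

The method keeps a matrix $M(i)$ for each piece visited so far. A given rule $C(i,y)$ supplies this matrix at the first visit.

**Algorithm EQN** ([9]).

*Step 0.* Take $y^0\in R^n$ and put $q=0$.

*Step 1.* Select any $i_q$ with $y^q\in U_{i_q}$. If this index has not been selected before, put $M(i_q)=C(i_q,y^q)$.

*Step 2.* If $F(y^q)=0$, stop. Otherwise apply (1.1) with $f=f_{i_q}$, $x=y^q$ and $B=M(i_q)$. Put $s_q=s$ and $y^{q+1}=x^+$, and overwrite $M(i_q)$ by $B^+$.

*Step 3.* Increase $q$ by one and return to Step 1.

The update uses $f_{i_q}$ at both points, even when $y^{q+1}$ has left $U_{i_q}$. The nested loops of [9] are the special case in which $i_q=i_{q-1}$ whenever $y^q\in U_{i_{q-1}}$. We add the stopping test because (1.1) is undefined for $s=0$.

**Lemma 2.** *In the setting of Lemma 1, suppose $s\ne0$. Let $B^+=A_i+E^+$ be given by (1.1) with $f=f_i$, and put $a=Es/\|s\|$. Then for every unit vector $v$,*

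$$
\|(E^+)^Tv\|^2\le\|E^Tv\|^2-(v^Ta)^2+K^2\|x\|^2 .
$$

**Proof:** By (1.1), the vectors $E^Tv$ and $(E^+)^Tv$ differ by a multiple of $s$, so they have the same component orthogonal to $s$. Along $s/\|s\|$, the first has component $v^Ta$. Since $B^+s=f_i(x^+)-f_i(x)$, the second has component

$$
v^T\bigl(f_i(x^+)-f_i(x)-A_is\bigr)/\|s\|,
$$

whose absolute value is at most $K\|x\|$ by (3.2) and (3.4). Now apply Pythagoras' theorem. (Q.E.D.)

**Theorem 2** ([9, Theorem 3]). *Let $z$ be a zero of a PC¹ mapping $F$ satisfying Condition 1. Let $\mu,\gamma$ be as in Section 3, and let $\delta=\mu/7$. Suppose that $\|y^0-z\|\le\gamma$ and*

$$
\|C(i,y)-Df_i(y)\|\le\delta\qquad\text{for all }i\in I(z)\text{ and }y\in B_\gamma(z)\cap U_i. \tag{4.1}
$$

*Then Algorithm EQN is well defined, and each step at least halves the distance to $z$. The algorithm either stops at $z$ or generates a sequence converging Q-superlinearly to $z$.*

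**Proof:** For each index $i$ selected by iteration $q$, let $E_q(i)$ be the value of $M(i)-A_i$ at the end of Step 1 of that iteration. For unit vectors $v$, put

$$
V_q(i,v)=\|E_q(i)^Tv\|^2+2K^2\|y^q\|^2 .
$$

(i) We show by induction that $\|y^q\|\le\gamma$, so that $i_q\in I(z)$, and that

$$
V_q(i,v)\le(\mu/5)^2\qquad\text{for all }i\in\{i_0,\dots,i_q\}\text{ and all unit }v. \tag{4.2}
$$

An index $i$ first selected at a point $y^q$ of the ball satisfies this bound. Indeed, (4.1), Condition 1(b) and (3.1) give $\|E_q(i)\|\le\delta+K\gamma\le6\mu/35$, and hence

$$
V_q(i,v)\le(6^2+2)(\mu/35)^2<(\mu/5)^2 .
$$

In particular, the claim holds for $q=0$.

Assume it for $q$. Maximizing over $v$ in (4.2) gives $\|E_q(i_q)\|\le\mu/5$, so Lemma 1 applies. If $F(y^q)=0$, the step in that lemma is zero, and (3.4) forces $y^q=0$. Otherwise $s_q\ne0$ and $\|y^{q+1}\|\le\frac12\|y^q\|$. The second term of $V$ therefore falls by at least $K^2\|y^q\|^2$. The first term is unchanged for $i\ne i_q$, and is bounded by Lemma 2 for $i=i_q$. Writing $a_q=E_q(i_q)s_q/\|s_q\|$, we obtain for all $i\in\{i_0,\dots,i_q\}$

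$$
V_{q+1}(i,v)\le V_q(i,v)-\begin{cases}(v^Ta_q)^2&\text{if }i=i_q,\\[2pt] 0&\text{otherwise.}\end{cases} \tag{4.3}
$$

Thus (4.2) persists for the indices already selected, and a new index was dealt with above. This completes the induction.

(ii) Summing (4.3) from the first selection of $i$ gives $\sum_{q:\,i_q=i}(v^Ta_q)^2\le(\mu/5)^2$. Adding these bounds over the $m$ indices in $I(z)$ and the $n$ coordinate vectors $v$, we get

$$
\sum_q\|a_q\|^2\le mn(\mu/5)^2 . \tag{4.4}
$$

By (3.3) and (3.4),

$$
\mu\,\frac{\|y^{q+1}\|}{\|y^q\|}\le\tfrac32\|a_q\|+K\|y^q\| . \tag{4.5}
$$

If the algorithm does not stop, both terms on the right tend to zero. (Q.E.D.)

**Remark.** The short proof costs nothing in the constants of Theorem 2. The proof in [9] requires $\delta\le1/(7L)$ and $K\gamma\le\delta/5$ for a number $L\ge1/\mu$, and these imply our bounds $\delta\le\mu/7$ and $K\gamma\le\mu/35$. In particular, our bounds involve neither $n$ nor $m$. For Theorem 1, whose statement in [9] specifies no constants, ours are cruder than those obtained in the proof there.

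## 5. An Example

Theorem 2 cannot be reduced to the smooth case by waiting for the iterates to settle in one piece. Let $n=1$ and

$$
F(x)=\begin{cases}x-x^2&(x\ge0),\\ 2(x+x^2)&(x\le0).\end{cases}
$$

The theorem applies with $z=0$, $\mu=1$, $K=4$, $\gamma=1/140$ and $C(i,y)=Df_i(y)$. Take $0<y^0\le\gamma$. We claim that the iterates are nonzero and alternate in sign.

Suppose this holds up to $y^q$. The slope used at iteration $q$ is then $1-t$ on the right piece and $2(1+t)$ on the left piece, where $t=2y^q$ for $q\le1$ and $t=y^{q-2}+y^{q-1}$ for $q\ge2$. Each step at least halves the error, so $t$ has the sign of $y^q$ and $2|y^q|\le|t|<1$. On either piece, substitution gives

$$
y^{q+1}=-y^q\,\frac{|t|-|y^q|}{1-|t|},
$$

which proves the claim. The piece changes at every step.

## 6. Concluding Remark

Under the assumptions of Theorem 2, the same proof gives an explicit rate. Let $\rho_q=\|y^{q+1}-z\|/\|y^q-z\|$. By (4.4), (4.5), the bound $K\|y^q-z\|\le2^{-q}\mu/35$ and the triangle inequality in $\ell^2$,

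$$
\Bigl(\sum_q\rho_q^2\Bigr)^{1/2}\le\frac3{10}\sqrt{mn}+\frac2{35}\le\frac12\sqrt{mn}.
$$

The inequality of arithmetic and geometric means then gives, for every iterate with $q\ge1$,

$$
\|y^q-z\|\le\Bigl(\frac{mn}{4q}\Bigr)^{q/2}\|y^0-z\| .
$$

For smooth systems a rate of this form is proved in [10].
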